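# Posterior Projection onto the Circle: Exact Rates and a Sharp Grid Threshold for the Mahalanobis Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior projection enforces a constraint by moving each posterior draw to the nearest admissible point, and the Mahalanobis norm of the posterior covariance is a recommended measure of nearness. We show that for directional outputs this choice makes inference deteriorate as the prediction grid is refined. We study regression of a circle-valued function of one periodic input from $n$ equispaced noisy observations. The prior is Matérn with smoothness $\nu\ge 1/2$, and the truth lies in its reproducing kernel Hilbert space. Draws are projected exactly and jointly on a regular $N$-point grid containing the design. The unconstrained posterior and its Euclidean projection contract at rate $n^{-\nu/(2\nu+1)}$ for every $N$. Once $N/n$ exceeds a fixed power of $\log n$, the Mahalanobis projection has error of exact order $\min\{1,(N/n)^{1/2}n^{-\nu/(2\nu+1)}\}$. It is consistent if and only if $N/n^{(4\nu+1)/(2\nu+1)}\to0$. When this ratio diverges, the angular errors of a projected draw become uniformly distributed around the circle.

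## 1 Introduction

Projection has been used to impose constraints on Bayesian inference for more than two decades. Applications include ordered parameters (Dunson and Neelon, 2003), monotone functions (Lin and Dunson, 2014; Chakraborty and Ghosal, 2021) and directional fields (Wang and Gelfand, 2014). Astfalck et al. (2018) give a general framework in which an unconstrained posterior is pushed onto a closed set along shortest paths in any chosen norm. For Gaussian posteriors they suggest the Mahalanobis norm of the posterior covariance. Their final case study uses it to make a bivariate Gaussian process (GP) take values on the unit circle, and reports a smaller error than under the Euclidean norm.

There are good reasons for this choice. On an affine subspace, Mahalanobis projection of a Gaussian is exactly conditioning. On a polyhedron, the projected density on each face is proportional to the original density (Everink et al., 2023). The general guarantee, however, depends on the norm. Theorem 5 of Astfalck et al. (2018) bounds the inflation of the contraction radius by $2c^2$, where $c$ is a bi-Lipschitz constant between the projection norm and the loss. For a GP evaluated on $N$ points, $c$ diverges with $N$. Since $N$ is a numerical setting that carries no information, one would hope to remove this dependence.

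We show that it cannot be removed, and we find its true size in a directional regression model. The model has one periodic input, $n$ equispaced observations on the grid, a Matérn prior of smoothness $\nu\ge1/2$, and a truth in the prior's reproducing kernel Hilbert space (RKHS). When $N/n$ is at least a fixed power of $\log n$, Mahalanobis projection multiplies the usual rate by $(N/n)^{1/2}$, until the error reaches order one. On still finer grids, a projected draw has the same distribution of angular errors as a random guess. The grid $N=n^2$ is fine enough for this at every $\nu\ge1/2$.

The closest earlier results concern fixed dimension. Freyberger and Kappenberg (2026) show that inverse-covariance projection of an estimator onto several linear inequalities can increase its risk. Everink et al. (2023) find that projecting a Gaussian onto a planar disc introduces a position-dependent factor in the boundary density. In our setting the effect of curvature accumulates over the grid and changes the rate. A parametric analogue is the variance inflation caused by many moment conditions (Bekker, 1994; Newey and Windmeijer, 2009). We know of no earlier contraction lower bound or consistency threshold in terms of the prediction grid for a projected GP.

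Section 2 defines the model and reduces the projection to a simpler random optimization problem. Section 3 gives the contraction rate, the consistency threshold and the limit beyond that threshold. Section 4 discusses their scope. All proofs are collected in Appendix A.

## 2 The Projected Posterior for Directional Outputs

### 2.1 Definition

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb S^1=\{z:|z|=1\}$. A standard complex normal variable has independent $\mathcal N(0,1)$ real and imaginary parts.

**Assumption 1.** For fixed $\nu\ge1/2$ and $\sigma,\kappa>0$, and with $s=\nu+1/2$, the prior is the law of
$$\theta(t)=\sigma\sum_{j\in\mathbb Z}(\kappa^2+j^2)^{-s/2}Z_je^{2\pi ijt},\qquad t\in\mathbb T,$$
where the $Z_j$ are independent standard complex normals.

**Assumption 2.** The data $x_{(n)}$ are $x_t=\theta_0(t)+\varepsilon_t$ for $t\in D=\{0,1/n,\dots,(n-1)/n\}$, with independent standard complex normal errors. The fixed function $\theta_0:\mathbb T\to\mathbb S^1$ belongs to the Sobolev space $H^s(\mathbb T)$.

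**Assumption 3.** The posterior is evaluated on $G=\{0,1/N,\dots,(N-1)/N\}$, where $N$ is a multiple of $n$.

The two components of the prior are independent periodic Matérn processes, and $H^s(\mathbb T)$ is its RKHS. Put
$$\Theta=\mathbb C^G,\qquad \tilde\Theta=(\mathbb S^1)^G,\qquad \langle g,h\rangle=\frac1N\,\mathrm{Re}\sum_{t\in G}g(t)\overline{h(t)},\qquad\|h\|^2=\langle h,h\rangle .$$
Error is always measured in $\|\cdot\|$. Products and powers of functions are pointwise.

The unconstrained posterior $\Pi(\cdot\mid x_{(n)})$ on $\Theta$ is Gaussian. Let $\Sigma$ be its real covariance matrix and write $\|h\|_\Sigma^2=h^\top\Sigma^{-1}h$. The *projected posterior* $\tilde\Pi(\cdot\mid x_{(n)})$ is the conditional law of
$$\tilde\theta=\underset{u\in\tilde\Theta}{\arg\min}\ \|u-\theta\|_\Sigma,\qquad\theta\sim\Pi(\cdot\mid x_{(n)}).$$
The minimizer exists by compactness. It is almost surely unique, since it is unique wherever the squared distance to $\tilde\Theta$ is differentiable.

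We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $\nu,\sigma,\kappa$ and $\theta_0$. We write $a\lessapprox b$ for $a\lesssim(\log N)^{C'}b$, where $C'$ depends only on $\nu$.

### 2.2 A simple example

Consider one direction $u\in\mathbb S^1$ and $N$ velocity vectors, each constrained to be tangent to the circle at $u$. Suppose that the unconstrained posterior of the direction is $\mathcal N(\bar x,I/n)$ and that the velocities, being unobserved, are independent standard normals.

To project a draw $(y,Z_1,\dots,Z_N)$, first fix $u$ and remove the normal component of each $Z_m$. The squared Mahalanobis distance is then
$$n|u-y|^2+\sum_{m=1}^N\{\mathrm{Re}(\bar uZ_m)\}^2=\text{const}-2n\,\mathrm{Re}(\bar uy)+\tfrac12\,\mathrm{Re}\Big(\bar u^2\sum_{m=1}^NZ_m^2\Big).$$
The last term is unrelated to the data and has size $\sqrt N$. It depends on $u$ because the tangent line turns with $u$. In a GP, the fine-scale fluctuations of a draw play the role of these velocities.

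### 2.3 An effective criterion

Let $\hat h_j=N^{-1}\sum_{t\in G}h(t)e^{-2\pi ijt}$ for $j\in\mathbb Z/N\mathbb Z$, and let $\|\hat h\|_1=\sum_j|\hat h_j|$. Define $L$ by $\widehat{Lh}_j=\ell_j\hat h_j$, where $\ell_j>0$ and
$$\ell_j^{-2}=\sigma^2\sum_{p\in\mathbb Z}\{\kappa^2+(j+pN)^2\}^{-s}.\tag{1}$$
Call $\xi\in\Theta$ a *white noise* if the $\xi(t)/\sqrt N$ are independent standard complex normals. Equivalently, the $\hat\xi_j$ are independent standard complex normals. The prior on $G$ is the law of $L^{-1}\xi$, so
$$\|h\|_\Sigma^2=\|Lh\|^2+n\|h\|_D^2,\qquad \|h\|_D^2=\frac1n\sum_{t\in D}|h(t)|^2 .$$

We use the randomized least squares representation of Bardsley and Hansen (2020) and Everink et al. (2023). Take a white noise $\xi$ and standard complex normals $\varepsilon'_t$, independent of each other and of the data. Set $e_t=\varepsilon_t+\varepsilon_t'$ and
$$\mathcal H(u)=\|Lu-\xi\|^2+n\|u-\theta_0\|_D^2-2\,\mathrm{Re}\sum_{t\in D}\bar e_t\{u(t)-\theta_0(t)\}.\tag{2}$$
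Up to a constant, this is $\|Lu-\xi\|^2+\sum_D|u(t)-x_t-\varepsilon'_t|^2$. By the normal equations, its unconstrained minimizer $\theta$ is a posterior draw, and $\mathcal H(u)=\|u-\theta\|_\Sigma^2+\text{const}$. Hence $\tilde\theta$ minimizes $\mathcal H$ over $\tilde\Theta$.

Put
$$M=N^{1/(2s)},\qquad\delta=(M/N)^{1/2},\qquad\mathcal U=\{u\in\tilde\Theta:\|Lu\|\le\sqrt N\log N\}.$$

**Proposition 1.** *Under Assumption 1, $\xi$ can be coupled with a white noise $\zeta$ so that the following holds with probability tending to one as $N\to\infty$. Every $u\in\mathcal U$ has a partner $f\in\tilde\Theta$, and every $f\in\mathcal U$ has a partner $u\in\tilde\Theta$, such that, with $r=\sqrt M+\|Lf\|$,*
$$\Big|\,\|Lu-\xi\|^2-\tfrac12\|\xi\|^2-\|Lf\|^2-\sqrt N\langle\zeta,f^2\rangle\Big|\lessapprox\sqrt M\,r,\tag{3}$$
$$\|u-f\|_\infty\lessapprox\delta,\qquad\|\hat u-\hat f\|_1\lessapprox\delta r.\tag{4}$$

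Up to a constant, $\sqrt N\langle\zeta,f^2\rangle$ equals $\frac12\sum_{t\in G}|f(t)^2+\zeta(t)/\sqrt N|^2$. Each prediction point therefore acts as an additional observation of the doubled angle, consisting of pure noise.

## 3 Asymptotic Results

Assumptions 1–3 hold throughout this section, and $\epsilon_n=n^{-\nu/(2\nu+1)}$.

### 3.1 Posterior contraction

We first record a benchmark. The rate is the familiar one for Matérn priors (van der Vaart and van Zanten, 2011), and we need it to hold for every grid.

**Proposition 2.** *Let $n\to\infty$, with $N$ arbitrary. The unconstrained posterior and its Euclidean projection onto $\tilde\Theta$ contract at rate $\epsilon_n$. The Mahalanobis projection of the posterior mean has error $O_P(\epsilon_n)$.*

Mahalanobis projection of the draws behaves differently. Define
$$\rho=\min\big\{1,\ (N/n)^{1/2}\epsilon_n\big\}.$$

**Theorem 1.** *There are constants $A=A(\nu)$ and $0<c<C$ such that, if $n\to\infty$ and $N\ge n(\log n)^A$, then*
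$$\tilde\Pi\big(u:\ c\rho\le\|u-\theta_0\|\le C\rho\mid x_{(n)}\big)\to1\quad\text{in probability}.$$
*If $n\to\infty$ and $N<n(\log n)^A$, then $\tilde\Pi(u:\|u-\theta_0\|\le\rho(\log n)^A\mid x_{(n)})\to1$ in probability.*

The lower bound holds at every truth allowed by Assumption 2, including a constant direction. In this model the extreme values of $\|h\|_\Sigma/\|h\|$ have orders $\sqrt n$ and $N^s$. After rescaling the norm, the factor in Theorem 5 of Astfalck et al. (2018) is thus of order $N^s/\sqrt n$. For $N\ge n(\log n)^A$, and until the error saturates, Theorem 1 shows that it can be improved to $(N/n)^{1/2}$ and no further.

### 3.2 Posterior consistency

**Corollary 1.** *Let $n\to\infty$. Then $\tilde\Pi(u:\|u-\theta_0\|>\epsilon\mid x_{(n)})\to0$ in probability for every $\epsilon>0$ if and only if*
$$N=o\big(n^{(4\nu+1)/(2\nu+1)}\big).$$

For the common choices $\nu=1/2$, $3/2$ and $5/2$, the thresholds are $n^{3/2}$, $n^{7/4}$ and $n^{11/6}$.

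### 3.3 The limit on fine grids

**Theorem 2.** *Suppose that $N/n^{(4\nu+1)/(2\nu+1)}\to\infty$, where $n$ may be fixed or growing. For every continuous $\varphi:\mathbb T\times\mathbb S^1\to\mathbb R$ and every $\epsilon>0$,*
$$\tilde\Pi\Big(u:\ \Big|\frac1N\sum_{t\in G}\varphi(t,u(t))-\int_0^1\!\!\int_0^1\varphi(t,e^{2\pi iy})\,dy\,dt\Big|>\epsilon\ \Big|\ x_{(n)}\Big)\to0\quad\text{in probability}.$$

Thus, on every fixed interval of inputs, the empirical distribution of the angular errors $\arg\{\tilde\theta(t)/\theta_0(t)\}$ becomes uniform. In particular $\|\tilde\theta-\theta_0\|^2\to2$, and the mean absolute angular error tends to $90$ degrees.

The criterion in (3) is a version of the random anisotropy model of Harris et al. (1973), and Theorem 2 is an instance of the loss of order predicted by Imry and Ma (1975). Its proof borrows the slow rotations and the concavity argument used for random fields by Aizenman and Wehr (1990) and Dario et al. (2021). Those works control the observable to which the noise is coupled, here $f^2$. An additional argument is needed to reach $f$ itself and all its powers.

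## 4 Discussion

In this model, whether a Mahalanobis-projected posterior is consistent depends on how many predictions are requested. Proposition 2 locates the cause. The same norm works when applied to the posterior mean, and the same draws work when projected in the Euclidean norm. The loss arises when the norm is asked to fit the fine-scale noise of a draw inside a curved set.

The results concern the exact global projection, and a local optimizer may define a different distribution. They are asymptotic and do not contradict the numerical comparison of Astfalck et al. (2018), or their theorems for a fixed norm. We have not proved a lower bound for $N<n(\log n)^A$. Inputs of higher dimension, other manifolds and the squared-exponential kernel remain open.

## A Proofs

Probabilities refer to the joint law of the data and the auxiliary variables, and "with high probability" means with probability tending to one. By Markov's inequality, such statements about $\tilde\theta$ imply the stated results about $\tilde\Pi$.

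### A.1 Preliminary estimates

For a frequency $j$, let $|j|$ be its distance to $N\mathbb Z$. A function has *degree at most* $\lambda$ if its Fourier coefficients vanish for $|j|>\lambda$. Let $P_\lambda$ be the orthogonal projection onto these functions, and set $d_\lambda(h)=\|h-P_\lambda h\|$. Let $\partial h=N\{h(\cdot+1/N)-h\}$, so that $\|\partial h\|^2\asymp\sum_j|j|^2|\hat h_j|^2$.

Formula (1) defines a smooth, even, $N$-periodic function of a real variable $j$. Termwise differentiation gives
$$\ell_j\asymp(1+|j|)^s,\qquad|(\log\ell)'_j|\lesssim(1+|j|)^{-1},\qquad|(\ell^2)''_j|\lesssim(1+|j|)^{2s-2}.\tag{5}$$
The operator $L$ is self-adjoint, commutes with conjugation, and satisfies
$$\|Lh\|^2\asymp\|h\|^2+\sum_{m\ge0}4^{ms}d_{2^m}(h)^2.\tag{6}$$
For $h\in H^s(\mathbb T)$, Cauchy–Schwarz within each residue class modulo $N$ gives $\|Lh\|\lesssim\|h\|_{H^s}$. In particular $\|L\theta_0\|\lesssim1$.

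Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $1\le\lambda<N/4$, let $V_\lambda$ be the Fourier multiplier $\chi(|j|/\lambda)$. By Poisson summation, its kernel is $O(\lambda(1+\lambda|t|)^{-2})$ for $|t|\le1/2$. For $\lambda\ge N/4$, let $V_\lambda$ be the identity. In both cases $V_\lambda h$ has degree at most $2\lambda$, and
$$\|V_\lambda h\|_\infty\lesssim\|h\|_\infty,\qquad\|h-V_\lambda h\|\le d_\lambda(h).$$

**Lemma 1.** *For $g,h\in\Theta$ and $\lambda\ge1$:*

*(a) $d_{4\lambda}(gh)\lesssim\|g\|_\infty d_\lambda(h)+\|h\|_\infty d_\lambda(g)$ and $\|L(gh)\|\lesssim\|g\|_\infty\|Lh\|+\|h\|_\infty\|Lg\|$.*

*(b) $d_\lambda(h)\lesssim\lambda^{-s}\|Lh\|$ and $\|\partial h\|\lesssim\lambda(\|h\|+\lambda^{-s}\|Lh\|)$.*

*(c) $\|\hat h\|_1\lesssim\sqrt\lambda\|h\|+\sum_{m\ge0}(2^m\lambda)^{1/2}d_{2^m\lambda}(h)\lesssim\sqrt\lambda(\|h\|+\lambda^{-s}\|Lh\|)$.*

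*(d) $\big|\|h\|_D-\|h\|\big|\lesssim n^{-s}\|Lh\|$.*

*Proof.* For (a), approximate $gh$ by $(V_\lambda g)(V_\lambda h)$ and then apply (6). Part (b) follows by splitting the frequencies at $\lambda$ and using $s\ge1$. Part (c) is Cauchy–Schwarz on dyadic blocks.

For (d), the part of $h$ with $|j|<n/2$ has the same norm on $D$ and on $G$. The remainder has both norms $\lesssim n^{-s}\|Lh\|$. On $D$ this follows from Cauchy–Schwarz, because the sum of $\ell_j^{-2}$ over the frequencies $|j|\ge n/2$ in one residue class modulo $n$ is $O(n^{-2s})$. ∎

Let $\Lambda=\{2^mM:m\ge0,\ 2^mM<N\}$. Decompose $\xi=\xi_0+\sum_{\lambda\in\Lambda}\xi_\lambda$, where $\xi_0=P_M\xi$ and $\xi_\lambda=(P_{2\lambda}-P_\lambda)\xi$.

**Lemma 2.** *There is a coupling of $\xi$ with a white noise $\zeta$ such that, with high probability, the following hold for all $\lambda\in\Lambda$.*

*(a) $\|\xi_0\|_\infty\lessapprox\sqrt M$, and $\|L^m\xi_\lambda\|_\infty\lessapprox\lambda^{ms+1/2}$ for $m\in\{-1,0,1\}$.*

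*(b) For $m=\pm1$ and every $a$ of degree at most $\lambda/2$,*
$$\|L^m(aL^{-m}\bar\xi_\lambda)-a\bar\xi_\lambda\|\lessapprox\lambda^{-1/2}\|\partial a\|.$$

*(c) For every $h$, $|\langle\xi^2,h\rangle|\lessapprox\sqrt N\|\hat h\|_1$ and $|\langle\frac12\xi^2-\sqrt N\zeta,h\rangle|\lesssim\sqrt M\|Lh\|$.*

*Proof.* Part (a) is a Gaussian tail bound with a union bound over $G$ and $\Lambda$.

For (b), let $z_j$ be the Fourier coefficients of $\bar\xi$. The coefficient $\hat a_k$ contributes $z_j\hat a_k\{(\ell_{j+k}/\ell_j)^m-1\}$ at frequency $j+k$, for each $j$ with $\lambda<|j|\le2\lambda$. By (5), the factor in braces is $O(|k|/\lambda)$. The output coefficients are therefore obtained by applying a matrix $\sum_jz_jB_j$ to the vector $(|k|\hat a_k)_k$. There are $O(\lambda)$ terms. Each $B_j$ is deterministic with at most one nonzero entry per row and column, so $\|B_j\|_{\rm op}\lesssim1/\lambda$.

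For fixed $N\times N$ matrices $B_j$ and independent $\mathcal N(0,1)$ variables $\gamma_j$, the Gaussian series inequality of Tropp (2012) gives
$$\mathrm P\Big(\Big\|\sum_j\gamma_jB_j\Big\|_{\rm op}\ge y\Big)\le2N\exp\Big(-\frac{y^2}{2\sum_j\|B_j\|_{\rm op}^2}\Big).$$
Apply it to the real and imaginary parts of the $z_j$ and take a union bound.

For (c), write $\xi(t)=\sqrt NZ_t$. Each Fourier coefficient of $\xi^2$ equals $\sum_tZ_t^2e^{-2\pi ijt}$, a sum of independent centered subexponential variables. Bernstein's inequality and a union bound give the first claim.

The vectors $Z_t^2/2$ are centered, with identity covariance and all moments finite. By Einmahl (1989), i.i.d. centered vectors with identity covariance and a finite moment of order $p>3$ can be coupled with i.i.d. standard normal vectors $Z_t'$ so that their $m$th partial sums differ by $o(m^{1/p})$ almost surely. Take $p=4s$ and $\zeta(t)=\sqrt NZ_t'$. With high probability, the first $N$ partial sums differ by at most $\sqrt M$. Summation by parts and Lemma 1(b,c) bound the second expression by $\sqrt M(\|h\|_\infty+\|\partial h\|)\lesssim\sqrt M\|Lh\|$. ∎

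We need one more bound on $\zeta$. For $\lambda\ge1$, Cauchy–Schwarz gives
$$|\langle\zeta,h\rangle|\le\Gamma_\lambda\sqrt\lambda\,(\|h\|+\lambda^{-s}\|Lh\|),\qquad\Gamma_\lambda^2=\frac1\lambda\sum_j\frac{|\hat\zeta_j|^2}{1+\lambda^{-2s}\ell_j^2}.\tag{7}$$
Here $\mathbb E\Gamma_\lambda^2\lesssim1$ and $\mathrm{var}(\Gamma_\lambda^2)\lesssim1/\lambda$. Hence $\Gamma_\lambda\lesssim1$ with high probability whenever $\lambda\to\infty$.

### A.2 Proof of Proposition 1

We linearize the constraint separately on each frequency band, in the manner of Bony (1981). Work on the event of Lemma 2, with $N$ large. We use repeatedly that
$$\sqrt N=M^s,\qquad\delta=M^{1/2-s},\qquad\delta\sqrt N=\sqrt M,\qquad\|\xi\|\lessapprox\sqrt N,\qquad|\Lambda|\lesssim\log N.$$
For $g\in\tilde\Theta$, let $\tau_gh=(h-g^2\bar h)/2$. This is the pointwise orthogonal projection onto the tangent line at $g(t)$. If $\|Lg\|\lessapprox\sqrt N$, then Lemma 1 gives, for $h\in\{g,g^2\}$ and $\lambda\ge M$,
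$$\|Lh\|\lessapprox\sqrt N,\qquad\|\partial h\|\lessapprox M,\qquad\sqrt\lambda\,d_{\lambda/2}(h)\lessapprox\sqrt M.\tag{8}$$

*Step 1: construction of partners.* Let $Y=L^{-1}(\xi-\xi_0)$, so that $\|Y\|_\infty\lessapprox\delta$. For $g\in\mathcal U$, define
$$\beta=\mathrm{Im}(\bar gY),\qquad g_\pm=ge^{\pm i\beta}\in\tilde\Theta .$$
Then $i\beta g=\tau_gY$, $\|\beta\|_\infty\lessapprox\delta$ and $\|L\beta\|\lessapprox\sqrt N$. Induction with Lemma 1(a) gives $\|L(\beta^m)\|\le(C\|\beta\|_\infty)^{m-1}\|L\beta\|$. Summing the exponential series from $m=2$ and multiplying by $g$, we obtain
$$\|L(g_\pm-g\mp\tau_gY)\|\lessapprox\delta\sqrt N=\sqrt M.\tag{9}$$
Next,
$$L\tau_gY-\tau_g\xi=-\tau_g\xi_0-\tfrac12\sum_{\lambda\in\Lambda}\{L(g^2L^{-1}\bar\xi_\lambda)-g^2\bar\xi_\lambda\}.\tag{10}$$
The first term has norm $\lessapprox\sqrt M$. In the term indexed by $\lambda$, split $g^2=a+b$ with $a=P_{\lambda/2}(g^2)$. By Lemma 2(b) and (8), the contribution of $a$ has norm $\lessapprox M/\sqrt\lambda\le\sqrt M$. Also $\|b\bar\xi_\lambda\|\lessapprox\sqrt M$ by (8).

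For the remaining piece, put $y=L^{-1}\bar\xi_\lambda$. For every $\mu>0$,
$$d_\mu(by)\le\|y\|_\infty\,d_{\mu/8}(g^2).$$
If $\mu\le4\lambda$, this follows from $\|b\|=d_{\lambda/2}(g^2)$. If $\mu>4\lambda$, it follows because $(P_{\mu/2}b)y$ has degree at most $\mu$. By (6), $\|L(by)\|\lesssim\|y\|_\infty\|L(g^2)\|\lessapprox\sqrt M$. Thus (10) has norm $\lessapprox\sqrt M$.

Define the partner pairs to be $(u,f)=(g,g_-)$ and $(u,f)=(g_+,g)$. In both cases $\|u-f\|_\infty\lessapprox\delta$, and so $\|\tau_u\xi-\tau_f\xi\|\lessapprox\sqrt M$. Together with (9) and (10), this gives
$$\|Lu-\tau_u\xi-Lf\|\lessapprox\sqrt M.\tag{11}$$
In particular $\|Lu\|\lessapprox\sqrt N$ in both cases, so (8) applies to $u$.

*Step 2: regularity of $u$.* We claim that, for all $\mu\ge1$,
$$\|P_\mu Lu\|\lessapprox r+\sqrt\mu.\tag{12}$$
By (11) it suffices to bound $P_\mu\tau_u\xi$. The pieces $\xi_0$ and $\xi_\lambda$ with $\lambda\le2\mu$ contribute $\lessapprox\sqrt M+\sqrt\mu$. If $\lambda>2\mu$, then $P_\mu$ annihilates both $\xi_\lambda$ and $\{P_{\lambda/2}(u^2)\}\bar\xi_\lambda$. Therefore
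$$\|P_\mu\tau_u\xi_\lambda\|\le\|\xi_\lambda\|_\infty d_{\lambda/2}(u^2)\lessapprox\sqrt M,$$
which proves (12).

Summing (12) over dyadic blocks gives $d_\mu(u)\lessapprox\mu^{-s}(r+\sqrt\mu)$. Since $s\ge1$ and $r\ge\sqrt M$,
$$\sqrt\mu\,d_\mu(u)\lessapprox\delta r\qquad(\mu\ge M/8).\tag{13}$$
The same bound holds for $f$ by Lemma 1(b). It holds for $u^2$ and $f^2$ when $\mu\ge M$ by Lemma 1(a). Lemma 1(c) with $\lambda=M$ now yields
$$\|\hat u-\hat f\|_1+\|\widehat{u^2}-\widehat{f^2}\|_1\lessapprox\delta r,\tag{14}$$
and (4) follows.

*Step 3: the normal part of the noise is nearly orthogonal to $Lu$.* We show that
$$|\langle\xi+u^2\bar\xi,Lu\rangle|\lessapprox\sqrt M\,r.\tag{15}$$
Fix $\lambda\in\Lambda$, and let $v=V_{\lambda/8}u$ and $a=v^2$. Then $a$ has degree at most $\lambda/2$, and $\|\partial a\|\lesssim\|\partial u\|\lessapprox M$. Using $\langle a\bar h,u\rangle=\langle h,a\bar u\rangle$, we have
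$$\langle\xi_\lambda+u^2\bar\xi_\lambda,Lu\rangle=\langle L\xi_\lambda,u+v^2\bar u\rangle+\langle a\bar\xi_\lambda-L^{-1}(aL\bar\xi_\lambda),Lu\rangle+\langle(u^2-a)\bar\xi_\lambda,Lu\rangle .$$

The constraint $|u|=1$ gives the identity
$$u+v^2\bar u=2v+\bar u(u-v)^2.$$
Since $v$ is orthogonal to $L\xi_\lambda$, the first term has absolute value at most
$$\|L\xi_\lambda\|_\infty\|u-v\|^2\lessapprox\{\lambda^sd_{\lambda/8}(u)\}\{\sqrt\lambda\,d_{\lambda/8}(u)\}\lessapprox\sqrt N\,\delta r=\sqrt M\,r.$$
In the second term, the left entry has degree at most $3\lambda$. Lemma 2(b) and (12) bound this term by $\lessapprox M\lambda^{-1/2}(r+\sqrt\lambda)\le2\sqrt Mr$. The third term is $\lessapprox\sqrt\lambda\,d_{\lambda/8}(u)\sqrt N\lessapprox\sqrt Mr$ by (13).

For $\xi_0$, take $a=(V_Mu)^2$. The function $\xi_0+a\bar\xi_0$ has degree at most $5M$ and norm $\lessapprox\sqrt M$, so (12) bounds its inner product with $Lu$ by $\lessapprox\sqrt Mr$. The remainder $(u^2-a)\bar\xi_0$ is treated like the third term above. Summing over the pieces proves (15).

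*Step 4: conclusion.* The normal part $\xi-\tau_u\xi=(\xi+u^2\bar\xi)/2$ is orthogonal to $\tau_u\xi$, and its squared norm is $\frac12\|\xi\|^2+\frac12\langle\xi^2,u^2\rangle$. Hence
$$\|Lu-\xi\|^2=\|Lu-\tau_u\xi\|^2+\tfrac12\|\xi\|^2+\tfrac12\langle\xi^2,u^2\rangle-\langle\xi+u^2\bar\xi,Lu\rangle .$$
Up to errors $\lessapprox\sqrt Mr$, the first term is $\|Lf\|^2$ by (11), the third is $\sqrt N\langle\zeta,f^2\rangle$ by (14) and Lemma 2(c), and the last is zero by (15). This proves (3). ∎

### A.3 Proof of Proposition 2

Let $J_0=n^{1/(2s)}$, so that $\epsilon_n^2=J_0/n$. Lemma 1(d) gives $\|h\|_\Sigma^2\asymp\|Lh\|^2+n\|h\|^2$. Therefore the functional $h\mapsto\mathrm{Re}\sum_D\bar e_th(t)$ has expected squared dual norm
$$\lesssim\sum_j\frac n{n+\ell_j^2}\lesssim J_0$$
with respect to $\|\cdot\|_\Sigma$.

Put $W=L^{-1}(\xi-P_{J_0}\xi)$, so that $\mathbb E|W(t)|^2\lesssim J_0/n$. Write the unconstrained draw as $\theta=\theta_0+W+h$. The inequality $\mathcal H(\theta)\le\mathcal H(\theta_0+W)$ gives
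$$\|h\|_\Sigma^2\le2\langle P_{J_0}\xi-L\theta_0,Lh\rangle+2\,\mathrm{Re}\sum_D\overline{\{e_t-W(t)\}}\,h(t)\le O_P(\sqrt{J_0})\,\|h\|_\Sigma .$$
Thus $\|\theta-\theta_0\|=O_P(\epsilon_n)$. Euclidean projection at most doubles this distance, by the triangle inequality.

The Mahalanobis projection of the posterior mean minimizes (2) over $\tilde\Theta$ with $\xi=0$ and $\varepsilon'=0$. Since $\theta_0\in\tilde\Theta$, the same argument applies with $W=0$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

On $\tilde\Theta$, the last two terms of (2) are bounded in absolute value by $4n+4\sum_D|e_t|=O_P(n)$. Comparing $\tilde\theta$ with $\theta_0$ therefore gives $\|L\tilde\theta\|=O_P(\sqrt N)$. Hence $\tilde\theta\in\mathcal U$ with high probability. Let $\tilde f$ be its partner.

*Step 1: normalization.* Set
$$J=\max\{n^{1/(2s)},N^{1/(4s-1)}\},\qquad\mathcal E=NJ^{1-2s},\qquad\omega=n/J^{2s}\le1.$$
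Then $J\le M\le\mathcal E\le N$, and
$$\rho=\sqrt{NJ}/J^{2s},\qquad\mathcal E=\rho^2J^{2s}=\rho\sqrt{NJ}.$$
At least one of $\omega$ and $\rho$ equals one. For a partner pair $(u,f)$, put
$$p=\frac{\|f-\theta_0\|}\rho,\qquad q=\frac{\|Lf\|}{\sqrt{\mathcal E}},\qquad\mathcal Z(f)=\frac{\langle\zeta,f^2-\theta_0^2\rangle}{\rho\sqrt J}.$$

Let $h_0=\frac12\|\xi\|^2+\sqrt N\langle\zeta,\theta_0^2\rangle$ and $\eta=(\sqrt{M/\mathcal E}+\sqrt{n/N})(\log N)^B$. For sufficiently large $B=B(\nu)$, with high probability all partner pairs satisfy $\|u-f\|\le\eta\rho$ and
$$\frac{\mathcal H(u)-h_0}{\mathcal E}=q^2+(\sqrt\omega\,p+R_1)^2+\mathcal Z(f)+R_2,\tag{16}$$
where
$$|R_1|\le\eta+Cn^{-\nu}(1+q),\qquad|R_2|\le\eta(1+p+q).$$
The bound on $\|u-f\|$ follows from (4) and $\mathcal E/N\le\rho^2$. The second square in (16) is $n\|u-\theta_0\|_D^2/\mathcal E$, and the bound on $R_1$ follows from (4) and Lemma 1(d).

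The term $R_2$ collects the error in (3) and the last term of (2). With high probability, $\max_j|\sum_De_te^{-2\pi ijt}|\lessapprox\sqrt n$. By (4) and Lemma 1(c) with $\lambda=J$, that last term is then
$$\lessapprox\sqrt n\,\|\hat u-\hat\theta_0\|_1\lessapprox\sqrt Mr+\rho\sqrt{nJ}\,(1+p+q).$$
Since $\sqrt Mr/\mathcal E\le\sqrt{M/\mathcal E}\,(1+q)$, the bound on $R_2$ follows.

Finally, apply (7) with $\lambda=KJ$, where $K\ge1$ is fixed. With high probability, for all $f\in\tilde\Theta$,
$$|\mathcal Z(f)|\le C_1\{K^{1/2}p+K^{-\nu}(1+q)\},\tag{17}$$
where $C_1$ does not depend on $K$.

*Step 2: upper bound.* For the pair with $f=\theta_0$, the right side of (16) is $o(1)+O(\eta+\eta^2)$. Its value at $(\tilde\theta,\tilde f)$ is no larger. Denote the corresponding values of $p,q$ by $\tilde p,\tilde q$.

We have $(\sqrt\omega p+R_1)^2\ge\omega p^2/2-R_1^2$. Also $\omega p^2\ge p^2-4$, because either $\omega=1$, or $\rho=1$ and $p\le2$. Using (17) with $K=1$, we obtain for large $n$
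$$\tilde p^2+\tilde q^2\lesssim(1+\eta)(1+\tilde p+\tilde q)+\eta^2 .$$
Consequently, with high probability,
$$\tilde p+\tilde q\le C_2(1+\eta),\qquad\|\tilde\theta-\theta_0\|\le(\tilde p+\eta)\rho.\tag{18}$$

Choose $A>4sB$. Since $\eta\le2(\log N)^B$, (18) proves the assertion for $N<n(\log n)^A$. If $N\ge n(\log n)^A$, then $N/n\gtrsim(\log N)^A$. Moreover,
$$M/\mathcal E=(J/M)^{2s-1}\le\max\{(n/N)^{1/(2s)},\,N^{1/(4s-1)-1/(2s)}\}.$$
Hence $\eta\to0$, and (18) gives the upper bound $C\rho$.

*Step 3: lower bound.* Assume $N\ge n(\log n)^A$. We construct a competitor at which (16) is negative. Let $m=\lceil J\rceil$. Fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, and let $\psi_b(t)=\psi(mt-b)$ for $b=0,\dots,m-1$. For fixed $0<\alpha\le1/2$, the variables
$$X_b=\langle\zeta,\ i\theta_0^2\sin(2\alpha\rho\psi_b)\rangle$$
are independent centered normals. Their variances are $\asymp\alpha^2\rho^2/J$, since $N/J\to\infty$. Define
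$$\phi=-\alpha\rho\sum_b\mathrm{sign}(X_b)\psi_b,\qquad f=\theta_0e^{i\phi}.$$
Then
$$\langle\zeta,f^2-\theta_0^2\rangle=-\sum_b|X_b|+\langle\zeta,\theta_0^2(\cos2\phi-1)\rangle .$$
The function $\cos2\phi$ does not depend on the signs, so the last term is $O_P(\rho^2)$. Chebyshev's inequality gives $\mathcal Z(f)\le-c_0\alpha+o_P(1)$, where $c_0>0$ does not depend on $\alpha$.

For each fixed integer $k\ge0$, we have $\|e^{i\phi}-1\|_{H^k}=O(\alpha\rho J^k)$. By interpolation the same holds for $k=s$. Lemma 1(a) gives $\|Lf\|\lesssim1+\alpha\sqrt{\mathcal E}$. Thus $f\in\mathcal U$, $p\le\alpha$ and $q\le C\alpha+o(1)$. At this pair, (16) is at most $C'\alpha^2-c_0\alpha+o_P(1)$.

Fix $\alpha$ small enough that this is at most $-2c_1<0$ with high probability. Since $\tilde\theta$ minimizes $\mathcal H$, (16) and (18) imply that $\mathcal Z(\tilde f)\le-c_1$ and $\tilde q\le2C_2$ with high probability. Choose $K$ so that $C_1K^{-\nu}(1+2C_2)\le c_1/2$. Then (17) gives
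$$\tilde p\ge\frac{c_1}{2C_1\sqrt K}.$$
As $\|\tilde\theta-\theta_0\|\ge(\tilde p-\eta)\rho$, Theorem 1 follows. ∎

For Corollary 1, note that $\rho^2=\min\{1,N/n^{(4\nu+1)/(2\nu+1)}\}$. Along subsequences with $N\ge n(\log n)^A$, consistency is equivalent to $\rho\to0$. Along subsequences with $N<n(\log n)^A$, we have $\rho(\log n)^A\to0$, so both conditions in the corollary hold. ∎

### A.5 Proof of Theorem 2

Now $J=N^{1/(4s-1)}$, $\mathcal E=J^{2s}=\sqrt{NJ}$ and $n=o(\mathcal E)$. We first study exact minimizers of a slightly tilted criterion.

**Lemma 3.** *Fix an integer $k\ge1$ and deterministic functions $g=g_N\in\Theta$ with $\|g\|_\infty\to0$. Let $f=f_\zeta$ be a measurable choice of minimizer over $\tilde\Theta$ of*
$$F_\zeta(h)=J^{-2s}\|Lh\|^2+J^{-1/2}\langle\zeta,h^2\rangle-\langle g,h^k\rangle .$$
*Then $\mathbb E|\widehat{f^k}_j|^2\to0$ for every fixed integer $j$.*

*Proof.* Put $q=J^{-s}\|Lf\|$. Comparison with $h\equiv1$, together with (7), gives $q^2\lesssim1+\Gamma_J(1+q)$. Hence $\mathbb Eq^2\lesssim1$. Splitting the frequencies at $J$, we obtain
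$$\mathbb E\|\partial f\|^2\lesssim J^2,\qquad\mathbb E\sum_j(1+|j|)^{2s-2}|\hat f_j|^2\lesssim J^{2s-2}.\tag{19}$$
Fix $1\le S\le T$. In Steps 1–3 we let $N\to\infty$ and then $T\to\infty$, with $S$ fixed.

*Step 1: a slow rotation costs little.* Define
$$w_0(t)=\exp\{i\pi\chi(Jt/T)/(2k)\},\qquad|t|\le1/2.$$
Let $X$ be uniform on $G$ and independent of $\zeta$, and put
$$w=w_0(\cdot-X),\qquad\zeta^*=w^2\zeta,\qquad f^*=f_{\zeta^*}.$$
The values of $\zeta$ are independent and rotation invariant. Thus $\zeta^*$ is a white noise independent of $X$, and $(f^*,X)$ has the same law as $(f,X)$.

Let $b_m$ be the squared modulus of the $m$th Fourier coefficient of $w_0$. Then $b_m=b_{-m}$ and $\sum_mb_m=1$. Averaging over $X$ and using (5),
$$\begin{aligned}\mathbb E_X\|L(wf)\|^2-\|Lf\|^2&=\tfrac12\sum_{j,m}|\hat f_j|^2b_m(\ell_{j+m}^2+\ell_{j-m}^2-2\ell_j^2)\\&\lesssim\sum_{j,m}|\hat f_j|^2b_m\{|m|^2(1+|j|)^{2s-2}+|m|^{2s}\}.\end{aligned}$$
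Scaling and interpolation give
$$\sum_m|m|^2b_m\lesssim J/T,\qquad\sum_m|m|^{2s}b_m\lesssim\|w_0-1\|_{H^s}^2\lesssim(J/T)^{2s-1}.$$
By (19), $\mathbb E\|L(wf)\|^2-\mathbb E\|Lf\|^2\lesssim J^{2s-1}/T$.

Moreover, $\langle\zeta^*,(wf)^2\rangle=\langle\zeta,f^2\rangle$, and $w=1$ outside a fraction $O(T/J)$ of the grid. Since $\mathbb EF_{\zeta^*}(f^*)=\mathbb EF_\zeta(f)$, the nonnegative variable
$$\Delta=J\{F_{\zeta^*}(wf)-F_{\zeta^*}(f^*)\}$$
satisfies
$$\mathbb E\Delta\lesssim T^{-1}+T\|g\|_\infty.\tag{20}$$

*Step 2: local averages of $(wf)^2$ and $(f^*)^2$ agree.* Let $I\subset\mathbb T$ be an interval of length at most $1/J$ that depends only on $X$. Let $\psi$ be $\mathbf 1_I$ or $i\mathbf 1_I$, and put
$$v=\sqrt J\psi,\qquad Q(h)=J\langle\psi,h^2\rangle,\qquad\Phi(\zeta)=J\min_{\tilde\Theta}F_\zeta .$$
For large $N$, we have $\|v\|^2\le2$ and $|Q|\le2$ on $\tilde\Theta$. Let $y>0$. Then $JF_{\zeta\pm yv}=JF_\zeta\pm yQ$. Using $wf$ and $f^*$ as competitors for the two perturbed criteria, in either order, gives
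$$y\,|Q(wf)-Q(f^*)|\le\Delta+2\Phi(\zeta^*)-\Phi(\zeta^*+yv)-\Phi(\zeta^*-yv).$$

The last three terms equal $\Psi(\zeta^*)-\Psi(\zeta^*+yv)$, where $\Psi(\zeta)=\Phi(\zeta)-\Phi(\zeta-yv)$ satisfies $|\Psi|\le2y$. Given $X$, the laws of $\zeta^*$ and $\zeta^*+yv$ are within total variation distance $y\|v\|$. The expectation of those terms is therefore $O(y^2)$. Taking $y=T^{-1/2}$ and using (20),
$$\limsup_{N\to\infty}\mathbb E|Q(wf)-Q(f^*)|\lesssim T^{-1/2}.\tag{21}$$

*Step 3: two distant windows.* Let $I_0=G\cap[X,X+S/J)$ and $I_1=I_0+\lfloor3TN/J\rfloor/N$. For large $N$, we have $w=e^{i\pi/(2k)}$ on $I_0$ and $w=1$ on $I_1$. For $h\in\{f,f^*\}$ and $t,t'$ in the same window, Cauchy–Schwarz gives
$$|h(t)-h(t')|\le\Omega\,(J|t-t'|)^{1/2},\qquad\Omega^2=\frac1{JN}\sum_{I_0\cup I_1}(|\partial f|^2+|\partial f^*|^2).\tag{22}$$
Each of $f$ and $f^*$ is independent of $X$, so $\mathbb E\Omega^2\lesssim S$ by (19).

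Divide each window into $S/a$ intervals of length $a/J$, where $a\le1$ is fixed. By (21), the average of $(f^*)^2-(wf)^2$ on each interval tends to zero in probability. By (22), its oscillation on each interval is at most $4\Omega\sqrt a$. Since $a$ can be arbitrarily small,
$$\max_{I_0\cup I_1}|(f^*)^2-(wf)^2|\to0\quad\text{in probability}.$$
The ratio $f^*/(wf)$ is thus uniformly close to $\{-1,1\}$ on the windows. Between neighboring points of a window it changes by at most $2\Omega\sqrt{J/N}=o_P(1)$. It is therefore close to a single sign on each window.

Let $a_l$ and $a_l^*$ be the averages of $f^k$ and $(f^*)^k$ over $I_l$. Squaring removes the signs, so
$$(a_0^*)^2=-a_0^2+o_P(1),\qquad(a_1^*)^2=a_1^2+o_P(1).$$
The bounded pairs $(a_0,a_1)$ and $(a_0^*,a_1^*)$ have the same law. It follows that
$$\lim_{T\to\infty}\limsup_{N\to\infty}|\mathbb E(a_0^2\bar a_1^2)|=0.\tag{23}$$

*Step 4: no spectral mass remains at zero.* Let $\mu_N$ put mass $\mathbb E|\widehat{f^k}_j|^2$ at $j/J$, for $-N/2<j\le N/2$. These are probability measures. Their second moments are bounded, by (19) and $|\partial(f^k)|\le k|\partial f|$.

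Let $\mu$ be any subsequential weak limit, and put $\mathcal K_S(y)=\{\sin(\pi Sy)/(\pi Sy)\}^2$ with $\mathcal K_S(0)=1$. Since $X$ is uniform and independent of $f$, Parseval's identity gives, along the subsequence,
$$\mathbb E|a_0|^2\to\int\mathcal K_S\,d\mu\ge\mu(\{0\}),$$
$$\mathbb E|a_0-a_1|^2\to\int\mathcal K_S(y)\,|1-e^{6\pi iTy}|^2\,d\mu(y)\le4\int_{y\ne0}\mathcal K_S\,d\mu .$$
As $|a_0|,|a_1|\le1$,
$$(\mathbb E|a_0|^2)^2\le\mathbb E|a_0|^4\le|\mathbb E(a_0^2\bar a_1^2)|+2\,\mathbb E|a_0-a_1|.$$
Letting $N\to\infty$ and then $T\to\infty$, (23) yields
$$\mu(\{0\})^2\le4\Big(\int_{y\ne0}\mathcal K_S\,d\mu\Big)^{1/2}.$$
The right side tends to zero as $S\to\infty$, by dominated convergence. Thus no subsequential limit has an atom at zero. For fixed $j$ we have $j/J\to0$, and the Portmanteau theorem gives $\mu_N(\{j/J\})\to0$. ∎

We can now prove Theorem 2. Let $F^0$ be the criterion of Lemma 3 with $g=0$, and let $f^0$ minimize it. The start of that proof shows that $\|Lf^0\|=O_P(J^s)$, so $f^0\in\mathcal U$ with high probability. As in Section A.4, $\tilde\theta\in\mathcal U$ with high probability. Let $\tilde f$ be its partner and put $\tilde q=J^{-s}\|L\tilde f\|$.

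The last two terms of (2) are $O_P(n)=o_P(\mathcal E)$ uniformly on $\tilde\Theta$, and $M/\mathcal E$ is a negative power of $N$. Comparing $\tilde\theta$ with the partner of $f^0$ and applying (3),
$$F^0(\tilde f)\le F^0(f^0)+o_P(1)(1+\tilde q).$$
By (7), $F^0(\tilde f)\ge\tilde q^2-C\Gamma_J(1+\tilde q)$, while $F^0(f^0)\le F^0(1)=o_P(1)$. Hence $\tilde q=O_P(1)$, and
$$\Delta_N:=F^0(\tilde f)-\min F^0=o_P(1).$$

Choose deterministic $\gamma_N\to0$ with $\gamma_N>0$ and $\Delta_N/\gamma_N\to0$ in probability. Fix $k\ge1$, $j\in\mathbb Z$ and $z\in\{\pm1,\pm i\}$. Let $f$ be the minimizer in Lemma 3 for $g(t)=\gamma_Nze^{2\pi ijt}$. Its optimality gives $\langle g,\tilde f^k\rangle\le\langle g,f^k\rangle+\Delta_N$. Therefore
$$\mathrm{Re}\big(\bar z\,\widehat{\tilde f^k}_j\big)\le|\widehat{f^k}_j|+\Delta_N/\gamma_N=o_P(1).$$
Using all four values of $z$, and $\|\tilde\theta-\tilde f\|_\infty\to0$, we conclude that
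$$\frac1N\sum_{t\in G}\tilde\theta(t)^ke^{-2\pi ijt}\to0\quad\text{in probability}.$$
Negative $k$ follow by conjugation, and for $k=0$ the sum converges to $\int_0^1e^{-2\pi ijt}\,dt$. The theorem thus holds for trigonometric polynomials on $\mathbb T\times\mathbb S^1$. These are uniformly dense in the continuous functions, which completes the proof. ∎
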